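# On the Round Complexity of Achieving Maximum Multicast Throughput in Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— With network coding, the maximum multicast rate of an undirected network is the value of a small linear program. Li, Li and Lau gave a distributed algorithm for this program, so that no node has to collect the topology. In this paper, we show that at high accuracy no distributed algorithm is substantially faster, in the worst case, than collecting the topology. Suppose that each link carries $O(\log n)$ control bits per round. For $n$ nodes and up to $k$ receivers, with $k$ above an absolute constant, we prove that $\Omega(k^{3/2}\sqrt n/\log^5 n)$ rounds are needed to estimate the maximum rate, or to find an orientation that achieves it, within relative error $n^{-10}$. The bound holds for randomized algorithms, on networks of diameter at most five with polynomially bounded integer capacities. For large multicast groups it is $\Omega(n^2/\log^5 n)$, which is optimal up to the logarithmic factor. In contrast, the exact unicast rate of such networks is known to be computable in $n^{1+o(1)}$ rounds.**

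***Index Terms*— Communication Complexity, Distributed Algorithms, Lower Bounds, Multicast, Network Coding, Network Orientation, Undirected Networks**

## I. Introduction

We consider a sender that multicasts data to $k$ receivers in an undirected network with $n$ nodes and $m$ links. The capacity of a link may be divided arbitrarily between its two directions, and such a division of all links is called an *orientation*. Once the orientation is fixed, network coding achieves the smallest of the $k$ sender-to-receiver max-flow rates [2]. Maximizing throughput therefore amounts to choosing the best orientation.

Li, Li and Lau [1] expressed this choice as a linear program, the *cFlow* LP. Since a general LP solver needs the whole network at one location, they also designed a distributed subgradient algorithm, which alternates between min-cut computations and local changes to the orientation. On their random topologies, about ten iterations usually brought it close to the optimum.

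In this paper, we ask how much any distributed algorithm can gain over centralization. With $O(\log n)$ control bits per link per round, every node can learn the entire network in $O(m)$ rounds. For unicast, one can do much better on dense networks. We show that for multicast at inverse-polynomial accuracy, only a polylogarithmic factor can be saved in the worst case.

Our main theorem gives a lower bound of $\Omega(k^{3/2}\sqrt n/\log^5 n)$ rounds for $800\le k\le n$, at relative error $n^{-10}$ and with integer capacities at most $n^7$. It applies to finding a near-optimal orientation, and also to merely estimating the rate. We deduce that collecting the topology is nearly optimal at every link density. We also deduce that algorithms organized like that of [1] need almost linearly many iterations to reach this accuracy, even when their min-cut computations are free.

The proof rests on the following observation. If the total capacity incident to a receiver equals the target rate, then that receiver cannot relay, and it only imposes demands on the rest of the network. We choose these demands so that they enforce prescribed linear inequalities on the orientation. One receiver can enforce many inequalities at once. Moreover, different receivers can use the same few links to enforce different inequalities, because coded flows do not compete for capacity. A large linear system can thus be split across a very small cut.

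The rest of the paper proceeds as follows. Sec. II reviews earlier work, and Sec. III states the model and the theorem. Sec. IV develops a system of inequalities that is hard for two parties, and Sec. V realizes it as a multicast network. Sec. VI completes the proof and derives its consequences. Sec. VII concludes.

## II. Related Work

Distributed optimization of coded multicast was studied in [1] for throughput, and by Lun *et al.* [3] for cost in directed networks. We measure such algorithms in the CONGEST model [4], and write $D$ for the hop diameter.

For unicast, Ghaffari *et al.* [5] approximate the undirected maximum flow within $1+\varepsilon$ in $(\sqrt n+D)n^{o(1)}\varepsilon^{-3}$ rounds. De Vos [6] computes it exactly in $n^{1/2+o(1)}(\sqrt n+D)$ rounds, for polynomially bounded capacities. The strongest published lower bound that we know to apply to the multicast rate is $\tilde\Omega(\sqrt n+D)$, inherited from unicast [7]. Together with [6], our theorem shows that on networks of constant diameter, high-accuracy multicast is polynomially harder than unicast once $k\ge n^{1/3+\Omega(1)}$.

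Near-quadratic CONGEST lower bounds were first proved by Censor-Hillel, Khoury and Paz [8], for several NP-hard problems and for detecting a cycle of given length and weight. We follow the two-party simulation method used there. Our selector nodes adapt to flows the *bit gadget* of Abboud *et al.* [9]. Bachrach *et al.* [10] showed that reductions from set disjointness or equality across a fixed cut cannot give strong bounds for maximum flow, and suggested trying other communication problems. We take that route for multicast. Encoding linear programs in combinatorial ones has a long history in the sequential setting, including two-commodity flow [11] and the multiway cut relaxation [12]. Here we must also control the number of nodes, the number of receivers and the size of a cut.

Our communication problem asks for one coordinate of the solution of a linear system. Related lower bounds are known over finite fields [13] and in exact integer arithmetic [14], [15]. We need a version that tolerates inverse-polynomial error, and we prove it in full as an auxiliary result. Its strategy, which is to bound the correlation of a protocol with a polynomial through a level-$\ell$ inequality, is familiar from work on Fourier growth such as [16].

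## III. Maximum Multicast Rate: the Distributed Lower Bound

### A. The model

A network is a connected simple graph with link capacities $C(uv)$, a sender $S$ and receivers $T_1,T_2,\ldots$. An orientation is a vector $c\ge0$ with $c(\vec{uv})+c(\vec{vu})=C(uv)$. Requiring equality loses nothing, since unused capacity can be given to either direction. The *rate* of $c$ is the minimum over $i$ of the maximum $S\to T_i$ flow under $c$. The maximum multicast rate $\chi$ is the largest rate of any orientation [1, Theorem 2].

Each node initially knows its identifier, its role and its incident links with their capacities. In each synchronous round, it may send $O(\log n)$ bits to each neighbor. Local computation is unrestricted, and shared randomness is allowed. We consider two tasks with accuracy $\varepsilon$.

- *Estimation:* the sender outputs a number between $(1-\varepsilon)\chi$ and $(1+\varepsilon)\chi$.
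- *Orientation:* each node outputs, on its incident links, the values of a common orientation of rate at least $(1-\varepsilon)\chi$.

### B. The bound as a theorem

**Theorem 1.** *Let $n$ be sufficiently large, and let $800\le k\le n$. Suppose that an algorithm solves either task with $\varepsilon=n^{-10}$, with probability at least $2/3$, on every $n$-node network that has at most $k$ receivers, diameter at most five, and integer capacities at most $n^7$. Then its worst-case number of rounds is*

$$\Omega\!\left(\frac{k^{3/2}\sqrt n}{\log^5 n}\right),$$

*where the implied constant is absolute.*

## IV. Linear Inequalities: the Two-Party Case

### A. The resolvent problem

Let $d$ be a sufficiently large power of two, and put $\rho=1-1/d$ and $\gamma=1/(32d^2)$. Alice holds a $d\times d$ unitary matrix $X$, and Bob holds another, $Y$. Define

$$x^*=\tfrac1d(I-\rho XY)^{-1}e_1,\qquad g=\operatorname{Re}x^*_1 .$$

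Since $\|(I-\rho XY)^{-1}\|\le d$, we have $\|x^*\|_2\le1$ and $|g|\le1$. In the *resolvent problem*, both parties know a threshold $\tau\in[-1,1]$. They must accept if $g\ge\tau$, and reject if $g\le\tau-\gamma$.

We shall see that $g$ correlates with one coefficient of the characteristic polynomial of $XY$, whereas the output of a short protocol does not.

### B. Minors of a random unitary matrix

For a matrix $A$, let $\Lambda^jA$ be the matrix of its $j\times j$ minors, with $\Lambda^0A=1$. The Cauchy–Binet formula states that $\Lambda^j(AB)=\Lambda^jA\,\Lambda^jB$. We write $\|\cdot\|_F$ for the Frobenius norm, and put

$$\ell=d/128,\qquad \eta=e^{-\ell^2/2}.$$

**Lemma 1.** *Let $X$ be a Haar-distributed unitary matrix, and let $\mathcal A$ be a set of unitary matrices of measure $\alpha$. Then*

$$\big\|\mathbb E[\mathbf 1_{\mathcal A}(X)\,\Lambda^\ell X]\big\|_F\le 2^{(1-\ell)/2}(\alpha+\eta).$$

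*Proof:* We first treat a $d\times d$ matrix $\Gamma$ of independent standard complex Gaussians, whose real and imaginary parts have variance $1/2$. Let

$$P(\Gamma)=\sum_{|I|=|J|=\ell}a_{IJ}\det\Gamma_{IJ},\qquad \sum|a_{IJ}|^2=1 .$$

Distinct $j\times j$ minors of $\Gamma$ are orthogonal, and each has second moment $j!$. In particular, $\mathbb E|P|^2=\ell!$.

Expanding the determinant of a sum gives

$$P(\Gamma+\Delta)=\sum_{j=0}^{\ell}\ \sum_{|I'|=|J'|=j}P_{I'J'}(\Gamma)\det\Delta_{I'J'},\tag{4.1}$$

where $P_{I'J'}(\Gamma)=\sum_{I\supseteq I',\,J\supseteq J'}\pm a_{IJ}\det\Gamma_{I\setminus I',J\setminus J'}$. Define

$$Q(\Gamma)=\sum_j\ell^{\,j}\sum_{|I'|=|J'|=j}|P_{I'J'}(\Gamma)|^2 .$$

By orthogonality,

$$\mathbb EQ=\sum_j\ell^{\,j}\binom{\ell}{j}^2(\ell-j)!\le(4\ell)^\ell .$$

Hence the closed set $\mathcal G=\{Q\le2(4\ell)^\ell\}$ has probability at least $1/2$.

The number $\|\Lambda^j\Delta\|_F^2$ is the $j$-th elementary symmetric function of the squared singular values of $\Delta$, so it is at most $\|\Delta\|_F^{2j}/j!$. For $\Gamma\in\mathcal G$ and $\|\Delta\|_F\le\ell$, applying Cauchy–Schwarz to (4.1) gives

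$$|P(\Gamma+\Delta)|^2\le Q(\Gamma)\sum_j\frac{\ell^{\,j}}{j!}\le2(4e\ell)^\ell .$$

By Gaussian isoperimetry [17], a standard real Gaussian vector lies farther than $t$ from a given set of measure at least $1/2$ with probability at most $e^{-t^2/2}$. In our normalization, $\Gamma$ lies farther than $\ell$ from $\mathcal G$ with probability at most $e^{-\ell^2}=\eta^2$. By Cauchy–Schwarz, this exceptional event contributes at most $\eta\sqrt{\ell!}$ to $\mathbb E|P|$.

Every event $\mathcal E$ of probability $\alpha$ therefore satisfies $|\mathbb E[\mathbf 1_{\mathcal E}P]|\le\sqrt2(4e\ell)^{\ell/2}(\alpha+\eta)$. Maximizing over the coefficients $a_{IJ}$, we obtain

$$\big\|\mathbb E[\mathbf 1_{\mathcal E}\Lambda^\ell\Gamma]\big\|_F\le\sqrt2\,(4e\ell)^{\ell/2}(\alpha+\eta).\tag{4.2}$$

We now pass to unitary matrices. In the polar decomposition $\Gamma=XR$, the factor $X$ is Haar-distributed and independent of $R=(\Gamma^*\Gamma)^{1/2}$. The law of $R$ is invariant under unitary conjugation. Conjugating by diagonal unitary matrices and by permutation matrices shows that $\mathbb E\Lambda^\ell R=\kappa I$ for a scalar $\kappa$.

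Taking traces, $\kappa$ is the expected average of all products of $\ell$ of the eigenvalues of $R$. The AM–GM inequality and Jensen's inequality give

$$\kappa\ge\mathbb E|\det\Gamma|^{\ell/d}\ge\exp\!\Big(\frac{\ell}{2d}\,\mathbb E\ln|\det\Gamma|^2\Big).$$

By Gram–Schmidt, $|\det\Gamma|^2$ is a product of gamma variables with shapes $1,\ldots,d$ and unit scale. The $i$-th of them has expected logarithm $\sum_{j<i}1/j-0.577\ldots\ge\ln(i/2)$. Thus $\mathbb E\ln|\det\Gamma|^2\ge d\ln(d/(2e))$, and $\kappa\ge(d/(2e))^{\ell/2}$.

Finally, take $\mathcal E=\{X\in\mathcal A\}$. By independence, $\mathbb E[\mathbf 1_{\mathcal E}\Lambda^\ell\Gamma]=\kappa\,\mathbb E[\mathbf 1_{\mathcal A}(X)\Lambda^\ell X]$. The lemma follows from (4.2), because $8e^2\ell/d<1/2$. □

### C. The communication bound

**Lemma 2.** *Every public-coin protocol that solves the resolvent problem with error at most $1/3$ exchanges $\Omega(d^2/\log d)$ bits.*

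*Proof:* A majority vote over $O(\log d)$ repetitions reduces the error to $\gamma$. We show that the resulting protocol has length $M=\Omega(d^2)$, counting the output as its last bit.

Let $X$ and $Y$ be independent Haar matrices, so that $U=XY$ is also Haar. Let $\varphi=\operatorname{tr}\Lambda^\ell U$. We use two classical facts (see [18]).

- The Schur polynomials $s_\mu$ with at most $d$ rows, evaluated at the eigenvalues of $U$, are orthonormal.
- We have $\operatorname{tr}U^\ell=\sum_{j=0}^{\ell-1}(-1)^js_{(\ell-j,1^j)}$.

Since $\varphi=s_{(1^\ell)}$, it follows that $\mathbb E|\varphi|^2=1$ and $\mathbb E[\operatorname{tr}(U^\ell)\bar\varphi]=\pm1$.

Now expand

$$g=\frac1{2d}\sum_{j\ge0}\rho^j\Big((U^j)_{11}+\overline{(U^j)_{11}}\Big).$$

The law of $U$ is invariant under multiplication by unit complex numbers, so only the term $(U^\ell)_{11}$ contributes to $\mathbb E[g\bar\varphi]$. By conjugation invariance, that term may be replaced with $\operatorname{tr}(U^\ell)/d$. Hence

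$$|\mathbb E[g\bar\varphi]|=\frac{\rho^\ell}{2d^2}\ge\frac1{4d^2}.$$

Run the protocol with $\tau$ uniform in $[-1,1]$. Let $\omega=1$ if it accepts, and $\omega=-1$ otherwise. For fixed $X$ and $Y$, the sign of $g-\tau$ has mean $g$, and $\omega$ differs from that sign with probability at most $\gamma/2+\gamma$. The conditional mean of $\omega$ is thus within $3\gamma$ of $g$. Since $\mathbb E|\varphi|\le1$,

$$|\mathbb E[\omega\varphi]|\ge\frac1{4d^2}-3\gamma\ge\frac1{8d^2}.\tag{4.3}$$

Fix $\tau$ and the coins so that (4.3) still holds. The transcripts then partition the inputs into at most $2^M$ rectangles $\mathcal A\times\mathcal B$, and $\omega$ is constant on each. Consider a rectangle whose sides have measures $\alpha$ and $\beta$. Since $\varphi=\operatorname{tr}(\Lambda^\ell X\,\Lambda^\ell Y)$, independence, Cauchy–Schwarz and Lemma 1 give

$$|\mathbb E[\mathbf 1_{\mathcal A\times\mathcal B}\,\varphi]|\le2^{1-\ell}(\alpha+\eta)(\beta+\eta)\le2^{1-\ell}(\alpha\beta+3\eta).$$

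The products $\alpha\beta$ sum to one, so

$$\frac1{8d^2}\le2^{1-\ell}(1+3\eta2^M).$$

For large $d$ this forces $\eta2^M\ge1$. Therefore $M\ge\ell^2/2=\Omega(d^2)$. □

### D. The system of inequalities

We next express the resolvent problem by inequalities with coefficients in $\{0,\pm1\}$. Identify $\mathbb C^d$ with $\mathbb R^{2d}$, so that $X$ and $Y$ become orthogonal matrices and $g$ is the first coordinate of $x^*$. Put

$$L=5\log_2d,\qquad\theta=2d\,2^{-L},\qquad\zeta=2^{-L}/(3L).$$

By truncating binary expansions, Alice finds $\{0,\pm1\}$-matrices $X_1,\ldots,X_L$ such that $\sum_t2^{-t}X_t$ is entrywise within $2^{-L}$ of $\rho X$. Bob finds $Y_1,\ldots,Y_L$ for $Y$ in the same way.

The unknowns are vectors $x^t,y^t$ for $0\le t\le L$, and $\tilde x^t,\tilde y^t$ for $1\le t\le L$, all in $[-1,1]^{2d}$. They are subject to:

$$\begin{cases}
\tilde x^t=x^t,\quad x^t+\tilde x^t=x^{t-1}\qquad(1\le t\le L) & (4.4)\\
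\tilde y^t=y^t,\quad y^t+\tilde y^t=y^{t-1}\qquad(1\le t\le L) & (4.5)\\
\|x^0-\sum_tX_ty^t-e_1/d\|_\infty\le\theta & (4.6)\\
x^0_1\ge2^{-L}\lfloor2^L\tau\rfloor & (4.7)\\
\|y^0-\sum_tY_tx^t\|_\infty\le\theta & (4.8)
\end{cases}$$

We assign (4.4)–(4.7) to Alice, and (4.8) to Bob. Let $z$ be the vector of all $4d(2L+1)$ scalar unknowns. The system consists of $O(d\log d)$ inequalities $a\cdot z\ge\beta$, where $a$ is a nonzero $\{0,\pm1\}$-vector and $\beta\in[-1,1]$ is a multiple of $2^{-L}$. A *$\zeta$-solution* is a vector with entries in $[-1,1]$ that violates each inequality by at most $\zeta$.

**Lemma 3.** *(a) If $g\ge\tau$, the system has a solution. (b) Every $\zeta$-solution satisfies $|x_1^0-g|<\gamma/2$, and if one exists then $g>\tau-\gamma$.*

*Proof:* For (a), take $x^t=2^{-t}x^*$ and $y^t=2^{-t}Yx^*$, with $\tilde x^t=x^t$ and $\tilde y^t=y^t$. Then $x^0=\rho Xy^0+e_1/d$ and $y^0=Yx^0$. Truncating the matrices changes each coordinate of these equations by at most $\theta$.

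For (b), (4.4) gives $\|2x^t-x^{t-1}\|_\infty\le2\zeta$. By induction, $\|x^t-2^{-t}x^0\|_\infty\le2\zeta$, and likewise for $y$. Each coordinate of the two residuals

$$x^0-\rho Xy^0-e_1/d\qquad\text{and}\qquad y^0-Yx^0$$

therefore has magnitude at most $2\theta+(4dL+1)\zeta\le3\theta$. Eliminating $y^0$ and inverting $I-\rho XY$ gives, for large $d$,

$$\|x^0-x^*\|_2\le d\cdot6\theta\sqrt{2d}\le17d^{-5/2}<\gamma/2 .$$

The last claim follows from (4.7), since $2^{-L}+\zeta<\gamma/2$. □

## V. From Inequalities to Multicast: the Network Construction

Let $K=2^w$ with $w\ge3$, let $s\ge1$, and put $\nu=sK/2$. We are given a system of the above form, with $\nu$ variables and at most $\nu$ inequalities for each party.

Each variable $z_j$ has two opposite *literals*, with values $(1+z_j)/2$ and $(1-z_j)/2$. We write $\bar\lambda$ for the opposite of the literal $\lambda$. Each inequality $a\cdot z\ge\beta$ can be rewritten as

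$$\sum_{\lambda\in F}\operatorname{value}(\lambda)\ge b,\qquad b=\frac{|F|+\beta}2\in[0,|F|],\tag{5.1}$$

where $F$ contains no opposite pair. This rewriting halves the amount of any violation.

We divide the variables into $s$ *blocks* of size $K/2$. Within a block, the $K$ literals receive distinct $w$-bit *addresses* $(\lambda_1,\ldots,\lambda_w)$, with complementary addresses for opposite literals.

### A. The core network

The core has $2s$ *layers*. Layer $i$ contains a *literal node* $u^i_\lambda$ for every literal $\lambda$, so there are $N=4s\nu=2s^2K$ literal nodes in total. Each of them is linked to $S$ with capacity $w-1$. The nodes $u^i_\lambda$ and $u^i_{\bar\lambda}$ are called *mates*, and are joined by a *bridge* of capacity one.

Given an orientation, let $\xi(u)$ be the bridge capacity directed into the literal node $u$. Then

$$\xi(u^i_\lambda)+\xi(u^i_{\bar\lambda})=1 .$$

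The bridges of each layer thus specify a point of $[-1,1]^\nu$.

The remaining core nodes are *collectors*, which are joined to literal nodes by links of capacity one. There are two kinds.

- Each layer $i$ has a *hub* $h^i$, adjacent to all literal nodes of that layer.
- For each $i<2s$, block $j$, position $t\le w$ and bit $a$, there is a *selector* $p^{ij}_{ta}$. It is adjacent to $u^i_\lambda$ and $u^{i+1}_{\bar\lambda}$ for every literal $\lambda$ of block $j$ with $\lambda_t=a$.

We write $\deg p$ for the number of literal nodes adjacent to a collector $p$. Alice owns layers $1,\ldots,s$, their hubs, and the selectors with $i<s$. Bob owns all other literal nodes and collectors.

### B. Tests and receivers

A *test* is a triple $(\Pi,Z,b)$, where $\Pi$ is a set of collectors and $Z$ is a set of literal nodes. Its purpose is to enforce $\sum_{u\in Z}\xi(u)\ge b$. We use three types.

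1. *Inequality tests.* Each party distributes its inequalities over its $s$ layers, at most $K/2$ to a layer. An inequality (5.1) placed in layer $i$ gives the test $(\{h^i\},\{u^i_\lambda:\lambda\in F\},b)$.
2. *Copy tests.* For each $i<2s$, block $j$ and literal $\lambda$ of that block, take $\Pi=\{p^{ij}_{t\lambda_t}:1\le t\le w\}$, $Z=\{u^i_\lambda,u^{i+1}_{\bar\lambda}\}$ and $b=1$.
3. *Direction tests.* For each collector $p$, take $(\{p\},\emptyset,0)$.

Every test has the following properties.

- (P1) $1\le|\Pi|\le w$, and each node of $Z$ is adjacent to all of $\Pi$.
- (P2) A literal node outside $Z$ has at most $w-1$ neighbors in $\Pi$.
- (P3) The mate of a node of $Z$ lies outside $Z$, and has at most one neighbor in $\Pi$.

For a copy test, (P2) holds because distinct addresses differ in some position, and (P3) holds because complementary addresses differ in every position. The other cases are immediate.

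For each test, choose one collector $p_0\in\Pi$, and define *demands* on $W=\Pi\cup Z$:

$$q(v)=\begin{cases}
w-|\Pi| & v\in Z,\\
\deg v & v\in\Pi\setminus\{p_0\},\\
\deg v-|Z|+b & v=p_0 .
\end{cases}$$

The demands are nonnegative. If $e(\Pi)$ denotes the number of links from $\Pi$ to literal nodes outside $Z$, then (P1) shows that their sum is

$$q(W)=e(\Pi)+(w-1)|Z|+b .\tag{5.2}$$

By (P2), this is at most $w$ times the number of literal nodes adjacent to $\Pi$.

The *support* of a test consists of $\Pi$, the literal nodes adjacent to $\Pi$, and their mates. A test belongs to the owner of $\Pi$. Each party divides its tests into groups with pairwise disjoint supports, as follows.

| Tests | Rule for forming a group | Groups per party, at most |
|---|---|---|
| Inequality | at most one test from each layer | $K/2$ |
| Copy | same address and same parity of $i$ | $2K$ |
| Direction, at selectors | same $(t,a)$ and same parity of $i$ | $4w$ |
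| Direction, at hubs | all together | $1$ |

There are at most $5K+8w+2\le9K$ groups in total.

Put $r=(w+1)N$. For each nonempty group we create one receiver, owned by the same party. It is linked with capacity $q(v)$ to every node $v$ that has a positive demand in one of its tests. Since the supports are disjoint, these capacities sum to at most $wN$. A further link to $S$ brings the total capacity at the receiver to exactly $r$. In particular, $\chi\le r$.

### C. Correctness of the construction

**Theorem 2.** *Suppose that the network above has at most $n$ nodes.*

*(a) If the system has a solution, then $\chi=r$.*

*(b) If an orientation has rate at least $r-\delta$, then the point specified by the bridges of layer $1$ violates each inequality $a\cdot z\ge\beta$ by at most $n^3\delta$.*

*Proof:* (a) Direct the links at $S$ away from $S$, and the links at receivers into the receivers. Direct the links between literal nodes and collectors into the collectors. In every layer, let $\xi(u^i_\lambda)$ be the value of $\lambda$ in the solution. Every test then satisfies $\sum_{u\in Z}\xi(u)\ge b$.

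We route the demands of one test from $S$ as follows.

- A literal node outside $Z$ sends one unit to each of its neighbors in $\Pi$. If it is the mate of some $u\in Z$, it also sends $\xi(u)$ over its bridge. By (P2), (P3) and $w\ge3$, the $w-1$ units available from $S$ suffice.
- A node $u\in Z$ draws $w-1$ units from $S$. It keeps $w-|\Pi|$ of them for its own demand, and sends one unit to each collector in $\Pi\setminus\{p_0\}$. It forwards to $p_0$ the $\xi(u)$ units from its bridge.

Each $p\in\Pi\setminus\{p_0\}$ obtains $\deg p$ units. The collector $p_0$ can obtain $\deg p_0-|Z|+\sum_{u\in Z}\xi(u)\ge q(p_0)$ units, and any surplus is removed by reducing the bridge flows.

This routing uses only $S$ and the support of the test, so all tests of a group can be routed simultaneously. Together with the direct link from $S$, we obtain a flow of value $r$ to the receiver of the group. Hence the orientation has rate $r$.

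(b) Let $k'\le n$ be the number of receivers. Each has total capacity $r$ and incoming capacity at least $r-\delta$. Its outgoing capacity is therefore at most $\delta$.

Fix a test, with receiver $T$ and $W=\Pi\cup Z$. Let $\operatorname{in}(W)$ be the capacity entering $W$ from $S$ and the other core nodes. The set $W\cup\{T\}$ contains $T$ but not $S$, so at least $r-\delta$ capacity enters it. That capacity lies on core links, on links of $T$ that do not meet $W$, or on links from other receivers. Thus

$$r-\delta\le\operatorname{in}(W)+(r-q(W))+(k'-1)\delta,$$

which gives

$$\operatorname{in}(W)\ge q(W)-k'\delta .\tag{5.3}$$

For a direction test, (5.3) says that at most $k'\delta$ capacity is directed from its collector to literal nodes. The total capacity directed from collectors to literal nodes is therefore at most $(n-1)k'\delta$.

For a general test, the core links with exactly one end in $W$ are of four kinds:

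- links from $\Pi$ to literal nodes outside $Z$, of total capacity $e(\Pi)$;
- links from $S$ to $Z$, of total capacity $(w-1)|Z|$;
- the bridges at $Z$;
- links from $Z$ to collectors outside $\Pi$.

Using (5.2), we get

$$\operatorname{in}(W)\le q(W)-b+\sum_{u\in Z}\xi(u)+(n-1)k'\delta .$$

Combining this with (5.3), every test satisfies

$$\sum_{u\in Z}\xi(u)\ge b-\sigma,\qquad\text{where }\sigma=n^2\delta .$$

The copy tests now give $\xi(u^i_\lambda)\ge\xi(u^{i+1}_\lambda)-\sigma$. Hence $\xi(u^1_\lambda)\ge\xi(u^i_\lambda)-(2s-1)\sigma$ for every layer $i$. By the inequality tests, layer $1$ violates each inequality (5.1) by at most $\sigma+\nu(2s-1)\sigma\le2s\nu\sigma$. The violation of $a\cdot z\ge\beta$ is twice as large, and so is at most $N\sigma\le n^3\delta$. □

## VI. The Lower Bound: Proof and Consequences

### A. The proof of the main theorem

*Proof of Theorem 1:*

**Choosing the parameters.** Let $K=2^w$ satisfy $k/200<K\le k/100$, so that $w\ge3$. Let $s=\lfloor\sqrt{n/(10K)}\rfloor$. Then $\nu=sK/2=\Theta(\sqrt{nk})$ and $N\le n/5$.

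Let $d$ be the largest power of two for which (4.4)–(4.8) has at most $\nu$ variables and at most $\nu$ inequalities. Then $d=\Theta(\nu/\log n)$. Add unused variables until there are $\nu$, and build the network of Sec. V.

Put $\delta=n^{-8}$. Since $n\ge\nu\ge8dL$, we have $n^3\delta=n^{-5}\le\zeta$. Since $r\le(w+1)n/5$, we also have $2\varepsilon r\le\delta$.

**Making the cut small.** Copy tests place no demand on literal nodes, so a receiver is adjacent only to $S$ and to nodes of its owner. The two parts of the network therefore meet only at $S$ and at the $2ws$ selectors with $i=s$.

Replace each of these nodes by two twins, one for each party, joined by a link of capacity $2r$. Each twin inherits the links to the nodes of its owner. Alice's twin of $S$ is the sender.

Theorem 2 remains valid after this change. For (a), give each new link capacity $r$ in each direction. An acyclic flow of value $r$ passes at most $r$ units through any node, so it extends to the new network. For (b), contracting the new links cannot decrease the rate of an orientation.

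**Checking the restrictions.** There are at most $9K\le k/10$ receivers. The collectors and the added twins number $2s+4ws^2+1\le N$. The network thus has fewer than $n$ nodes, and we attach pendant relay nodes to the sender, with unit capacity, until it has exactly $n$.

Every node is within two hops of its owner's twin of $S$, so the diameter is at most five. All capacities are multiples of $2^{-L-1}$. After scaling by $2^{L+1}$, they are integers of size at most $4rd^5\le n^7$. Scaling does not affect either task, and we continue in the original units.

**Simulating the algorithm.** Each party knows the initial state of all its nodes, and only $2ws+1$ links join the two parts. Alice and Bob can therefore simulate $R$ rounds by exchanging $O(Rs\log^2n)$ bits.

Suppose first that the algorithm solves the estimation task. Alice accepts if and only if the estimate is at least $(1-\varepsilon)r$. If $g\ge\tau$, then $\chi=r$ by Lemma 3(a) and Theorem 2(a), so a correct estimate makes her accept. If $g\le\tau-\gamma$, then $\chi<r-\delta$ by Lemma 3(b) and Theorem 2(b). A correct estimate is then less than $r-\delta+\varepsilon r\le(1-\varepsilon)r$, and she rejects.

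Suppose instead that the algorithm solves the orientation task. The parties build the network with the threshold in (4.7) replaced by $-1$, so that $\chi=r$. A correct output has rate at least $r-\delta$. By Theorem 2(b), Alice can read a $\zeta$-solution from layer $1$. By Lemma 3(b), it satisfies $|x^0_1-g|<\gamma/2$. She accepts if and only if $x_1^0>\tau-\gamma/2$.

In either case, the parties solve the resolvent problem with error at most $1/3$. Lemma 2 now gives

$$R=\Omega\!\left(\frac{d^2}{s\log^3n}\right)=\Omega\!\left(\frac{\nu K}{\log^5n}\right)=\Omega\!\left(\frac{k^{3/2}\sqrt n}{\log^5n}\right).\qquad\square$$

### B. Interpretation and discussions

**Comparison with centralized computation**

**Corollary 1.** *Let $2n\le m\le n^2$. Consider networks with $n$ nodes, at most $m$ links, any number of receivers, and integer capacities at most $n^7$. At accuracy $m^{-5}$, both tasks require $\Omega(m/\log^5n)$ rounds, and both can be solved in $O(m)$ rounds.*

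*Proof:* For the upper bound, broadcast all links along a spanning tree, with pipelining. Every node then solves the *cFlow* LP by the same deterministic method.

For the lower bound, apply Theorem 1 with $n'=k=\lfloor\sqrt m\rfloor$. A network on $n'$ nodes has at most $m/2$ links. Its sender can simulate $n-n'\le m/2$ additional pendant nodes, which turns it into a network of the stated class. Finally, $m^{-5}\le(n')^{-10}$ and $\log n'=\Theta(\log n)$. □

**The number of orientation refinements**

Call an algorithm *cut-driven* if it proceeds in iterations of the following form. The nodes hold an orientation, written in fixed point with $O(\log n)$ bits. For every receiver, a minimum cut under that orientation is supplied at no cost, with ties broken arbitrarily. Each node learns the cut values and its own side of each cut. The nodes then communicate for $O(n)$ rounds to choose the next orientation.

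The subgradient algorithm of [1], run at this precision, is cut-driven for any step sizes and for either of its projection rules.

**Corollary 2.** *A cut-driven algorithm that meets the requirements of Theorem 1 for $k=n$ needs $n/\log^{O(1)}n$ iterations in the worst case.*

*Proof:* For $k=n$ we have $s=O(1)$, so the links between Alice and Bob have $O(\log n)$ endpoints. Fix a receiver. For each placement of these endpoints on the two sides of a cut, with the sender on its own side, consider the minimum cut value over all placements of the other nodes.

This function is submodular, since it is a partial minimum of a directed cut function. The parties can evaluate it with $O(\log n)$ bits, because each minimizes over its own nodes separately. A submodular function can be minimized with a number of evaluations polynomial in the size of its ground set [19]. Thus one minimum cut costs $\log^{O(1)}n$ bits, and one iteration costs $n\log^{O(1)}n$ bits.

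By the proof of Theorem 1, the whole simulation needs $\Omega(d^2/\log d)=\Omega(n^2/\log^3n)$ bits. □

## VII. Concluding Remarks

We have determined, up to a polylogarithmic factor, the worst-case round complexity of computing the maximum multicast rate at accuracy $n^{-10}$, when capacities are polynomially bounded and the multicast group is unrestricted. It is essentially the cost of collecting the topology. The sharing of links among coded flows makes the problem solvable in polynomial time, and the same sharing allows a few links to couple a large number of constraints.

Our hard networks are contrived, and the bound does not conflict with the fast convergence observed in [1] on random topologies. The theorem does not address constant accuracy or unit capacities, and we have not optimized the exponent $10$. We also do not know whether $k^{3/2}\sqrt n$ is the right order for small multicast groups.
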